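# A Short Proof of a Corrected Recovery Guarantee for Divide-and-Conquer Low-rank Latent Matrix Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank latent matrix pursuit merges several score lists by estimating one skew-symmetric $m\times m$ matrix. Pan, Lai, Liu and Yan accelerate it by estimating $k$ random rows and filling in the rest with a Nyström formula. Their main theorem asserts that the sampled rows stay incoherent, and that the total error is at most $2+3\epsilon$ times the error on the sampled rows and columns. The second assertion is false: on an explicit instance the ratio is $\sqrt{m/k}$ with probability tending to one.

We give a short proof of the first assertion and of a corrected form of the second. For a $(\mu,r)$-coherent target and $k\ge 8\mu r\log(r/\delta)/\epsilon^2$, the stated constant is valid with probability at least $1-\delta$, once the block errors are rescaled by their sampling rates. If the pseudo-inverse is replaced by a norm-constrained least-squares fit, this holds for all block estimates with a skew-symmetric seed block. For the original algorithm, it holds when the seed estimate also has rank at most $r$ and the rescaled error is small compared with the target's least nonzero singular value.

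## 1. Introduction

Late fusion builds one ranking of $m$ test examples from the scores of several models. Ye *et al.* [13] do this by converting each score list into a matrix of pairwise comparisons and extracting a low-rank part common to all of them. The resulting problem, **L**ow-rank **L**atent **M**atrix **P**ursuit (**LLMP**), is expensive when $m$ is large.

The algorithm DC-LLMP of Pan *et al.* [11] solves LLMP on a random $k\times k$ *seed* block and on the remainder of the same $k$ rows. It obtains the other entries by algebra. The main theorem of that paper, [11, Theorem 2], compares the final error with the errors of these two subproblems.

This paper looks for a simple proof of that theorem. **Its error inequality is false, so we do not prove the theorem as printed.** There are two obstacles. First, an error seen in $k$ rows can recur in all $m$ rows, and the inequality has no factor to account for this. Second, a tiny spurious singular value of the seed estimate can make the Nyström formula blow up.

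Our treatment has two parts. (1) We refute the inequality with an instance in which two test examples exchange their scores. (2) We prove the coherence assertion in full, together with a rescaled inequality that keeps the printed constant. We assume an incoherent skew-symmetric target, a uniform sample and a skew-symmetric seed estimate. The rescaled inequality needs nothing more if the combination step is constrained. For the original step it needs an extra condition, such as low seed rank together with small error. The proof consists of one eigenvalue tail bound and one matrix identity.

## 2. Related Work

The combination step of DC-LLMP is a generalized Nyström, or CUR, formula [5]. The guarantee in [11] follows the form of the analysis of Mackey *et al.* [10], from which it takes its notion of coherence. That analysis goes through a subsampled regression theorem, which rests on randomized matrix multiplication and matrix concentration. Its Nyström corollary concerns a fixed matrix whose rows and columns are sampled independently. In DC-LLMP the two samples coincide and the estimated blocks depend on them. Our proof uses no regression theorem. We have not seen the supplementary proof of [11], and our counterexample addresses the published statement.

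The closest error bounds are those of Hamm and Huang [7] for perturbed CUR decompositions. They already weight the block errors by norms of pseudo-inverses of sampled singular vectors, and our rescaling is the incoherent case of those weights. Their bounds for the Nyström-type formula also contain second-order terms involving an inverse of the seed block. Huang [9] identifies the exact first-order term under rank truncation and gives an example of blow-up without it. Chen *et al.* [4] stabilize the indefinite Nyström method by a sketched least-squares problem that reads further entries of the matrix.

The idea of capping the spectral norm of the Nyström coefficient matrix, at about the square root of the inverse sampling rate, is due to Cai, Cai and Zhang [3]. They use the cap to choose a truncation rank. We impose it as a convex constraint, and the projection inequality then gives a bound with no second-order term.

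Our sampling lemma is a known matrix Chernoff bound [12]. We include its proof, which combines the method of Ahlswede and Winter [1] with Hoeffding's comparison of sampling with and without replacement [8, 6].

## 3. Problem Formulation

A score list $s\in\mathbb R^m$ has the comparison matrix with entries $\operatorname{sign}(s_i-s_j)$, where $\operatorname{sign}(0)=0$. Given $n$ such matrices $T^{(1)},\dots,T^{(n)}$, LLMP estimates a skew-symmetric ground truth $T_0$ of rank $r\ge1$.

Following [10], an $m_1\times m_2$ matrix with compact SVD $U\Sigma V^T$ is *$(\mu,r)$-coherent* if it has rank $r$ and, for all $i,j$,

$$\|e_i^TU\|^2\le\frac{\mu r}{m_1},\qquad \|e_j^TV\|^2\le\frac{\mu r}{m_2},\qquad (UV^T)_{ij}^2\le\frac{\mu r}{m_1m_2}.$$

This forces $\mu\ge1$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and $T_0$ is fixed before sampling.

DC-LLMP draws a uniform subset $S$ of $k<m$ indices. Listing $S$ first, we write

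$$T=\begin{bmatrix}T_S&T_A\\T_B&T_C\end{bmatrix},\qquad T_0=\begin{bmatrix}T_{0,S}&T_{0,A}\\T_{0,B}&T_{0,C}\end{bmatrix}.$$

For each $*\in\{S,A\}$, a base algorithm computes $T_*$ from the corresponding blocks of the inputs by solving

$$\min_L\ \|L\|_{\mathrm{tr}}+\lambda\sum_{i=1}^n\|T_*^{(i)}-L\|_1. \tag{1}$$

Here $\|\cdot\|_{\mathrm{tr}}$ is the trace norm, $\|\cdot\|_1$ is the entrywise norm, and $T_S$ is required to be skew-symmetric. The remaining blocks are

$$T_B=-T_A^T,\qquad T_C=T_BT_S^+T_A. \tag{2}$$

If $T_A=T_SX$ for some $X$, then $T_B=X^TT_S$, so (2) gives $T_C=X^TT_SX$.

Denote the two base errors and the sampled rows and columns by

$$a=\|T_S-T_{0,S}\|_F,\quad b=\|T_A-T_{0,A}\|_F,\quad C_0=[\,T_{0,S}\ \ T_{0,A}\,],\quad R_0=-C_0^T.$$

**Claim ([11, Theorem 2]).** *Let $T_0$ be $(\mu,r)$-coherent and let $k\ge c\mu r\log(m)\log(1/\delta)/\epsilon^2$, for a fixed constant $c$. With probability at least $(1-\delta)(0.8-\delta)$, the matrices $C_0,R_0$ are $(\frac{r\mu^2}{1-\epsilon/2},r)$-coherent and the output of DC-LLMP satisfies*

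$$\|T-T_0\|_F\le(2+3\epsilon)\sqrt{a^2+2b^2}. \tag{3}$$

The source writes $m_2$ for the dimension and uses both $(\mu,r)$ and $(\mu_0,r_0)$, which we identify. In our counterexample $T$ and $T_0$ have the same coherence parameters, so nothing depends on this reading. The other theorem of [11] concerns the base solver alone and is neither used nor examined here.

## 4. A Constrained Divide-and-Conquer Solution

We change only the computation of $T_C$. Put

$$\gamma=\frac{m}{(1-\epsilon/2)k},\qquad \kappa=\sqrt{\gamma-1}.$$

**Algorithm 1: Constrained DC-LLMP**

1. Draw $S$. Obtain a skew-symmetric $T_S$ and a matrix $T_A$ from any base algorithm.
2. Choose $Y$ minimizing $\|T_A-T_SY\|_F$ subject to $\|Y\|_2\le\kappa$.
3. Output $T$ with $T_B=-T_A^T$ and $T_C=Y^TT_SY$.

**(1) The output is well defined.** The matrix $T_SY$ is the projection of $T_A$ onto a compact convex set, so it is unique. It determines $T_C=-(T_SY)^TT_S^+(T_SY)$.

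**(2) It extends the original rule.** The matrix $Y=T_S^+T_A$ minimizes the residual without the constraint. Since $(T_S^+)^T=-T_S^+$, it satisfies $Y^TT_SY=T_BT_S^+T_A$. Hence Algorithm 1 and DC-LLMP agree whenever $\|T_S^+T_A\|_2\le\kappa$.

**Remark.** Step 2 needs neither the rank nor the noise level. Projecting the rows of $Y$ onto the row space of $T_A$ increases neither the norm nor the residual. So Step 2 reduces to a convex problem with at most $k^2$ unknowns.

## 5. Theoretical Analysis

How much error does the combination step add? Our first theorem shows that it can add an unbounded factor.

**Theorem 1.** *Let $m$ be even, $4\sqrt m<k\le m/4$, and $\lambda\ge1/\sqrt m$. There are $(2,2)$-coherent comparison matrices $T_0,T_1$, differing in fewer than $4m$ entries, with the following property. If every input equals $T_1$ and (1) is solved exactly, then with probability at least $1-4/k-2k/m$, DC-LLMP returns $T=T_1$ and*

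$$\|T-T_0\|_F=\sqrt{m/k}\,\sqrt{a^2+2b^2}>0.$$

The proof is in Supplement A. Take $k=\lceil5\sqrt m\rceil$ and let $m\to\infty$. For any fixed $c,\epsilon,\delta$, the sample-size condition of the Claim eventually holds, while (3) fails with probability tending to one. The range of $\lambda$ includes both the value used in the theory of [11] and the value used in its simulations.

No other formula for $T_C$ rescues (3). The same inputs arise when the ground truth is $T_1$. On the event of Theorem 1 we then have $a=b=0$, so (3) forces $T=T_1$, which violates (3) for the ground truth $T_0$. Thus any rule has success probability at most $1/2+o(1)$ for one of the two ground truths. The Claim promises $0.63$ at $\delta=0.1$.

The appropriate measure of the base errors is

$$\mathcal E=\sqrt{\Big(\frac mk\Big)^2a^2+2\,\frac mk\,b^2}.$$

The seed contains a fraction $(k/m)^2$ of the entries, and $T_A$ contains about a fraction $k/m$. Our second theorem recovers the printed constant with this measure.

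**Theorem 2.** *Let $T_0$ be skew-symmetric and $(\mu,r)$-coherent, and let $8\mu r\log(r/\delta)/\epsilon^2\le k<m$. With probability at least $1-\delta$ over $S$, the following hold simultaneously for all skew-symmetric $T_S$ and all $T_A$.*

*(i) $C_0$ and $R_0$ are $(\frac{r\mu^2}{1-\epsilon/2},r)$-coherent.*

*(ii) The output of Algorithm 1 satisfies $\|T-T_0\|_F\le(2+2\epsilon)\,\mathcal E$.*

*(iii) The output of the original rule (2) satisfies $\|T-T_0\|_F\le(2+3\epsilon)\,\mathcal E$, provided that either $\|T_S^+T_A\|_2\le\kappa$, or $\operatorname{rank}T_S\le r$ and $\mathcal E\le\epsilon\,\sigma_r(T_0)/25$.*

The proof is in Supplement B.

The Claim is vacuous for $\delta\ge0.8$. For $\delta<0.8$ and $m\ge2$ we have $\log(r/\delta)\le6\log(m)\log(1/\delta)$. So the sample size of the Claim with $c=48$ suffices for Theorem 2, and part (i) proves its coherence assertion with a better probability.

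Part (ii) makes precise the sense in which the combined estimate is comparable to the base estimates. If both blocks have root-mean-square entry error at most $\tau$, then $\mathcal E\le\sqrt3\,m\tau$. The output of Algorithm 1 therefore has root-mean-square entry error at most $\sqrt3(2+2\epsilon)\tau$.

## 6. Evaluation on Examples

Three exact examples test the form of Theorem 2. The calculations are in Supplement C. A *two-class matrix* is the comparison matrix of a list with $m/2$ zeros and $m/2$ ones.

**Effect of a relaxed base program.** The analysis in [11] also considers a version of (1) that allows a residual of Frobenius norm $\Delta$. This does not restore (3). Take the parameters of Theorem 1 with $m\ge16k$, set $\Delta=1$, and let all inputs equal a two-class matrix $T_0$. With probability at least $1-4/k$ we get $a=b=1$, while rule (2) gives

$$\|T-T_0\|_F\ge\frac m{2k}-2\sqrt{\frac mk}.$$

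**Effect of a spurious singular value.** Suppose that the sampled rows $C_0$ have rank $r$ and that $r+2\le k\le m-2$. Then there are block estimates with $\mathcal E\to0$ for which the error of rule (2) tends to infinity. So part (iii) needs some extra hypothesis.

**Size of the constant.** For two-class matrices there are block estimates for which $\|T-T_0\|_F/\mathcal E$ tends to $\sqrt3$ under both rules. So the leading constant $2$ cannot be lowered below $\sqrt3$.

## 7. Conclusions

The error inequality of [11, Theorem 2] is false, while its coherence assertion is true. For an incoherent target and a large enough uniform sample, the inequality holds with high probability after the block errors are rescaled, provided the combination step is norm-constrained. The original step obeys the rescaled bound under either condition of Theorem 2(iii).

## Supplementary Material

### A. Proof of Theorem 1

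**The instance.** Let $s\in\{0,1\}^m$ have $m/2$ ones. Choose $p,q$ with $s_p=0$ and $s_q=1$, and put $z=e_p-e_q$ and $s'=s+z$. The comparison matrices of $s$ and $s'$ are

$$T_0=s\mathbf 1^T-\mathbf 1s^T,\qquad T_1=s'\mathbf 1^T-\mathbf 1s'^T.$$

They differ only in rows and columns $p,q$. Each has rank $2$, and its singular subspaces are spanned by the two class indicators. The singular vector matrices have squared row norms $2/m$, and the entries of $UV^T$ are $0$ or $\pm2/m$. Both matrices are therefore $(2,2)$-coherent.

Let $k_1,k_2$ count the sampled indices in the two classes of $s'$. The count $k_1$ is hypergeometric, with mean $k/2$ and variance at most $k/4$. By Chebyshev's inequality, $k_1,k_2\ge k/4$ with probability at least $1-4/k$. Also $p,q\notin S$ with probability at least $1-2k/m$. Assume both events.

**The base algorithm returns its input.** Let $M$ be $T_{1,S}$ or $T_{1,A}$. Its nonzero entries form one rectangle of $+1$'s and one of $-1$'s, on disjoint rows and disjoint columns. Every side of these rectangles has length at least $k/4$. Form $Z$ by dividing each rectangle by the square root of its area. Then

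$$\|Z\|_2=1,\qquad \langle Z,M\rangle=\|M\|_{\mathrm{tr}},\qquad \max_{i,j}|Z_{ij}|\le4/k<\lambda. \tag{4}$$

For $L\ne M$ it follows that

$$\|L\|_{\mathrm{tr}}\ge\langle Z,L\rangle>\|M\|_{\mathrm{tr}}-n\lambda\|M-L\|_1.$$

So $M$ is the unique minimizer of (1).

**The output.** Let column $j$ of $X$ be the uniform probability vector on the sampled indices in the same $s'$-class as the $j$th unsampled index. Then $T_A=T_SX$ and $T_{1,C}=X^TT_SX$. Hence (2) returns $T=T_1$, and

$$T-T_0=z\mathbf 1^T-\mathbf 1z^T.$$

Since $z\perp\mathbf 1$, this matrix has squared Frobenius norm $4m$. Since $z$ vanishes on $S$, we have $a=0$ and $b^2=2k$. Thus $a^2+2b^2=4k$. ∎

### B. Proof of Theorem 2

We use two standard facts about real symmetric matrices. The function $P\mapsto\operatorname{tr}e^P$ is convex, and $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ (the Golden–Thompson inequality; see [2, Section IX.3]).

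**Lemma 1.** *Let $U\in\mathbb R^{m\times r}$ have orthonormal columns and rows $u_i^T$ with $\|u_i\|^2\le\mu r/m$. For a uniform $k$-subset $S$, put $\Gamma=\sum_{i\in S}u_iu_i^T$. Then for $0<\eta<1$,*

$$\Pr\big[\lambda_{\min}(\Gamma)\le(1-\eta)k/m\big]\le r\,e^{-\eta^2k/(2\mu r)}.$$

*Proof.* Draw $i_1,\dots,i_k$ independently and uniformly, and put $\Gamma'=\sum_ju_{i_j}u_{i_j}^T$. Extend the set of drawn indices uniformly to a $k$-set $S$. By symmetry, $S$ is uniform, and given $S$ each of its elements was drawn once on average. Hence $\mathbb E[\Gamma'\mid S]=\Gamma$.

Put $\theta=\eta m/(\mu r)$. Bounding $x\mapsto e^{-\theta x}$ by its chord on $[0,\mu r/m]$ and using $\sum_iu_iu_i^T=I$ gives

$$\frac1m\sum_ie^{-\theta u_iu_i^T}\preceq\Big(1-\frac{1-e^{-\eta}}{\mu r}\Big)I.$$

Jensen's inequality, followed by $k$ applications of Golden–Thompson, yields

$$\mathbb E\operatorname{tr}e^{-\theta\Gamma}\le\mathbb E\operatorname{tr}e^{-\theta\Gamma'}\le r\,e^{-(1-e^{-\eta})k/(\mu r)}.$$

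On the event in the lemma, $\operatorname{tr}e^{-\theta\Gamma}\ge e^{-\eta(1-\eta)k/(\mu r)}$. Markov's inequality and $1-e^{-\eta}\ge\eta-\eta^2/2$ finish the proof. ∎

**Lemma 2.** *Let $W,W_0$ be skew-symmetric and let $\|X\|_2,\|Y\|_2\le\rho$. Suppose that $Y$ minimizes $\|A-WZ\|_F$ over $\|Z\|_2\le\rho$. With $a=\|W-W_0\|_F$ and $b=\|A-W_0X\|_F$,*

$$\|Y^TWY-X^TW_0X\|_F^2\le4\rho^4a^2+6\rho^2b^2.$$

*Proof.* Put $D=W-W_0$, $G=A-WX$ and $K=W(Y-X)$. Then $G+DX=A-W_0X$, so $\|G\|_F\le b+\rho a$.

The matrix $WY$ is the projection of $A$ onto a convex set containing $WX$. Therefore $\langle G-K,K\rangle\ge0$, which is equivalent to $\|2K-G\|_F\le\|G\|_F$. Consequently $H=2K+DX=(2K-G)+(A-W_0X)$ satisfies

$$\|H\|_F\le2b+\rho a.$$

Put $M=(Y+X)/2$ and $N=(Y-X)/2$. Expanding, and using $M-N=X$, gives

$$M^TH-N^TDX=\big(Y^TWY-X^TW_0X\big)+\big(X^TWY-Y^TWX\big).$$

The first bracket is skew-symmetric and the second is symmetric. They are orthogonal, so the first has norm at most that of the left side.

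Finally, $M^TM+N^TN=(X^TX+Y^TY)/2$, so $\|[M^T\ \ N^T]\|_2\le\rho$. The squared norm of the left side is therefore at most

$$\rho^2\big(\|H\|_F^2+\|DX\|_F^2\big)\le\rho^2\big((2b+\rho a)^2+\rho^2a^2\big)\le4\rho^4a^2+6\rho^2b^2,$$

where the last step uses $4\rho ab\le2\rho^2a^2+2b^2$. ∎

**The sampling event.** The row and column spaces of $T_0$ coincide. So $T_0=U\Omega U^T$, where $U$ has $r$ orthonormal columns and $\Omega$ is invertible. Let $U_S$ and $U_{\bar S}$ hold the sampled and unsampled rows of $U$, and put $\Gamma=U_S^TU_S$. By Lemma 1 with $\eta=\epsilon/2$, with probability at least $1-\delta$,

$$\Gamma\succeq\gamma^{-1}I. \tag{5}$$

The rest of the proof is deterministic. Define $X=U_S\Gamma^{-1}U_{\bar S}^T$. Since $U_S^TX=U_{\bar S}^T$ and $U_{\bar S}^TU_{\bar S}=I-\Gamma$,

$$T_{0,A}=T_{0,S}X,\qquad T_{0,C}=X^TT_{0,S}X,\qquad \|X\|_2^2=\|\Gamma^{-1}-I\|_2\le\kappa^2. \tag{6}$$

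**Part (i).** The matrix $C_0=U_S\Omega U^T$ has rank $r$. Its right singular vectors span the range of $U$, so their squared row norms are at most $\mu r/m$. Its left singular vectors span the range of $U_S$, so their squared row norms are

$$u_i^T\Gamma^{-1}u_i\le\frac{\mu r}{(1-\epsilon/2)k}.$$

By Cauchy–Schwarz, each squared entry of the product of the two singular vector matrices is at most $\frac{r\mu^2}{1-\epsilon/2}\cdot\frac r{km}$. Since $\mu r\ge1$, all three coherence conditions follow. They also hold for $R_0=-C_0^T$.

**Part (ii).** Suppose that $T_C=Y^TT_SY$ and that Lemma 2 applies to $W=T_S$, $W_0=T_{0,S}$, $A=T_A$ with some $\rho$. Suppose also that $1+\rho^2\le\alpha m/k$ with $\alpha\ge1$. Adding the errors of the four blocks and using (6),

$$\|T-T_0\|_F^2\le(1+4\rho^4)a^2+(2+6\rho^2)b^2\le4\alpha^2\mathcal E^2. \tag{7}$$

For Algorithm 1, take $\rho=\kappa$ and $\alpha=1/(1-\epsilon/2)\le1+\epsilon$. This proves (ii).

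**Part (iii).** Under the first condition the two algorithms agree, so assume the second. Put $\sigma=\sigma_r(T_0)$ and $Y=T_S^+T_A$. This $Y$ is an unconstrained minimizer, so Lemma 2 applies with any $\rho\ge\max(\kappa,\|Y\|_2)$. It remains to bound $\|Y\|_2$.

Since $\gamma\le2m/k$, we have $\gamma a\le2\mathcal E$ and $\gamma a+\sqrt\gamma\,b\le\sqrt5\,\mathcal E$. By (5), $\sigma_r(T_{0,S})\ge\sigma/\gamma$. Hence

$$\sigma_r(T_S)\ge\sigma/\gamma-a\ge(\sigma-2\mathcal E)/\gamma>0.$$

As $\operatorname{rank}T_S\le r$, this gives $\|T_S^+\|_2\le\gamma/(\sigma-2\mathcal E)$. From $Y=T_S^+T_SX+T_S^+(T_A-T_SX)$ we obtain

$$\|Y\|_2\le\kappa+\frac{\gamma(b+\kappa a)}{\sigma-2\mathcal E}\le\kappa+\sqrt\gamma\,\frac{\sqrt5\,\mathcal E}{\sigma-2\mathcal E}\le\kappa+\frac{\epsilon\sqrt\gamma}{10}.$$

Let $\rho$ be the last expression. Then $1+\rho^2\le\gamma(1+\epsilon/10)^2\le\gamma(1+\epsilon/4)$. So (7) holds with

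$$\alpha=\frac{1+\epsilon/4}{1-\epsilon/2}\le1+\frac{3\epsilon}2.\qquad ∎$$

### C. Calculations for Section 6

**Relaxed program.** Assume that the sampled class counts satisfy $k_1,k_2\ge k/4$, and let $M$ be $T_{0,S}$ or $T_{0,A}$. The program minimizes $\|L\|_{\mathrm{tr}}+\lambda\sum_i\|E^{(i)}\|_1$ subject to $\|M-L-E^{(i)}\|_F\le1$ for all $i$.

Take $Z$ as in (4), and note that $\|Z\|_F=\sqrt2$. Every feasible point satisfies

$$\|L\|_{\mathrm{tr}}\ge\langle Z,L\rangle\ge\|M\|_{\mathrm{tr}}-\sqrt2-(4/k)\|E^{(1)}\|_1.$$

So the objective is at least $\|M\|_{\mathrm{tr}}-\sqrt2$. Equality holds exactly when all $E^{(i)}=0$ and $L=M-Z/\sqrt2$. Thus $a=b=1$.

The seed is multiplied by $1-t$, where $t=(2k_1k_2)^{-1/2}\ge\sqrt2/k$. The two rectangles of $T_{0,A}$ are multiplied by $1-t_1$ and $1-t_2$, where $t_1,t_2\le\sqrt{8/(km)}$. Rule (2) gives

$$T_C=\frac{(1-t_1)(1-t_2)}{1-t}\,T_{0,C}.$$

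For $m\ge16k$ the factor is at least $1+t-t_1-t_2\ge1$. Together with $\|T_{0,C}\|_F\ge\sqrt2\,m/4$, this gives the stated bound.

**Spurious singular value.** The construction is a skew-symmetric analogue of [9, Example 1]. Choose $P\in\mathbb R^{k\times2}$ and $Q\in\mathbb R^{(m-k)\times2}$ with orthonormal columns and $P^TU_S=0$. With $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, set

$$T_S=T_{0,S}+t^3PJP^T,\qquad T_A=T_{0,A}+tPQ^T.$$

Then $T_S^+=T_{0,S}^+-t^{-3}PJP^T$, so rule (2) gives $T_C=T_{0,C}+t^{-1}QJQ^T$. As $t\downarrow0$, we have $\mathcal E\to0$ and $\|T-T_0\|_F\ge\sqrt2/t$.

**The constant.** On the event (5), set $T_S=(1+t)T_{0,S}$ and $T_A=(1-t)T_{0,A}$ with $0<t<1$. The matrix $Y=\frac{1-t}{1+t}X$ is feasible and has zero residual. So both rules give $T_C=\frac{(1-t)^2}{1+t}T_{0,C}$.

Let $T_0$ be a two-class matrix, and let $k\to\infty$, $k/m\to0$ and $t\to0$. Then $k_1/k\to1/2$ in probability, so

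$$\|T_{0,S}\|_F^2\sim k^2/2,\qquad \|T_{0,A}\|_F^2\sim km/2,\qquad \|T_{0,C}\|_F^2\sim m^2/2.$$

Hence $\mathcal E^2\sim3t^2m^2/2$ and $\|T-T_0\|_F^2\sim9t^2m^2/2$. The ratio $\|T-T_0\|_F/\mathcal E$ tends to $\sqrt3$ in probability.
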